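# Accountable Off-Policy Evaluation With Black-Box Random Features Takes $n^{5/4}$ Evaluations, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Ren, Tang and Liu (2020) obtain confidence bounds for off-policy evaluation by optimizing over an RKHS ball under a constraint on the kernel Bellman loss. They speed up the optimization with random features. We determine, up to logarithms, how far this speed-up can be taken. We assume $n$ i.i.d. transitions, a Q-function in the unit ball, and kernels that are accessible only through bounded random features. We ask for a valid interval, at a fixed confidence level, whose length is $O(\omega_n+n^{-1/2})$. Here $\omega_n$ is the radius of the population kernel Bellman bound at threshold $1/n$. Evaluating every drawn feature on every transition then costs order $n^2$ evaluations in the worst case. We prove that every method, however adaptive, needs $\Omega(n^{5/4}/\log n)$ evaluations in the worst case. We also construct a method that uses $O(n^{5/4}\log n)$ evaluations, with no assumption on eigenvalue decay, coverage or Bellman completeness.

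## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from data that other policies collected. When the estimate supports a risky decision, it should come with a confidence interval.

Feng et al. (2020) construct such an interval without knowing the behavior policy. They maximize and minimize the policy value over all functions in a reproducing kernel Hilbert space (RKHS) ball that have small kernel Bellman loss. Feng et al. (2021) lower the loss threshold from order $n^{-1/2}$ to order $1/n$, which makes intervals of length $n^{-1/2}$ possible. At this accuracy, both ways of computing the bounds are expensive:

- *The exact program* uses $n\times n$ kernel matrices.
- *The random feature program* evaluates $m$ features on all $n$ transitions. Feng et al. (2020) state an added error of order $m^{-1/2}$, and this order is unavoidable (Proposition 3.1). So $m$ must be of order $n$, and the cost is again quadratic.

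We ask how many feature evaluations are needed when a method is free to choose which features to evaluate at which points. Throughout, the transitions are i.i.d., the Q-function lies in the unit ball, and the features are bounded black boxes.

**Lower Bound.** A valid method that makes $B\ge n$ evaluations has length $\Omega((B\log B)^{-2/5})$ on some instance where the kernel Bellman bound has radius $O(n^{-1/2})$ (Theorem 4.1). The instance has density ratio at most 9. This is a worst case over feature distributions, and it does not concern a particular kernel such as the Gaussian.

**A Matching Method.** With $O(n^{5/4}\log n)$ evaluations we match the population kernel Bellman bound on every instance, up to a constant factor and an additive $O(n^{-1/2})$ (Theorem 4.2). The method thins $n$ features down to about $\sqrt n$, and then evaluates about $n^{1/4}$ of them per transition.

**Post-hoc Diagnosis.** In terms of an accuracy $\epsilon$, an interval thus costs about $\epsilon^{-5/2}$ evaluations. Testing the loss of one given Q-function costs only about $\epsilon^{-2}$ (Section 4.3). The extra cost comes from the optimization over the ball.

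## 2 Related Work

The kernel Bellman loss is due to Feng et al. (2019), and the intervals closest to ours are those of Feng et al. (2020, 2021). Jiang and Huang (2020) and Uehara et al. (2021) study related minimax intervals and estimators. We know of no earlier lower bound on the feature evaluations that such intervals need. Nor do we know of a subquadratic guarantee that holds for all bounded features.

Query lower bounds for kernel methods usually count entries of the kernel matrix (Cesa-Bianchi et al., 2015; Fernández et al., 2019), which is a different oracle. Work on random features (Rahimi and Recht, 2007) usually counts features and evaluates each one on the whole sample. Examples are Bach (2017) and Rudi and Rosasco (2017) for approximation and regression, and Choi and Kim (2024) for two-sample testing.

We borrow several ideas. The lower bound rests on the $\sqrt p$ threshold for detecting a linear signal in dimension $p$ (Ingster et al., 2010; Kong and Valiant, 2018). We prove the version we need, in which design points are chosen adaptively from a pool, as in active testing (Balcan et al., 2012). Our thinning step is a form of repeated ridge leverage score sampling (Musco and Musco, 2017), applied to a population matrix that is never observed. Our last step is a gradient temporal-difference recursion (Sutton et al., 2009) with subsampled coordinates, as in attribute-efficient learning (Hazan and Koren, 2012). The saving there comes from controlling the Frobenius norm of the noise covariance in place of its trace.

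## 3 Off-Policy Evaluation With Random Features

### 3.1 Preliminary

Fix a discount factor $\gamma\in(0,1)$ and a target policy $\pi$, and write $x=(s,a)$. We observe $n$ i.i.d. transitions $(x,r,x')$. Here $x$ follows an unknown distribution $\mu$, the reward $r\in[-1,1]$ and the next state come from the MDP, and the next action is drawn from $\pi$.

We can also draw initial pairs $x_0$ from their known distribution. Let $\eta(Q)=\mathbb E\,Q(x_0)$, so that the target is $\eta^\pi=\eta(Q^\pi)$. Let $d^\pi$ be the normalized discounted occupancy measure, and write $Dg=g(x)-\gamma g(x')$.

There are two kernels,
$$K(x,y)=\mathbb E_f[f(x)f(y)],\qquad K_0(x,y)=\mathbb E_g[g(x)g(y)].$$
The *test feature* $f$ and the *value feature* $g$ are random functions with values in $[-1,1]$. The RKHS $\mathcal H_{K_0}$ consists of the functions $\mathbb E_g[\alpha(g)g]$, and the squared norm is the least $\mathbb E\alpha^2$ among such representations. The same description holds for $\mathcal H_K$.

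An *instance* consists of an MDP, a distribution $\mu$ and two feature distributions such that $\|Q^\pi\|_{K_0}\le1$.

### 3.2 The Kernel Bellman Bound

The kernel Bellman loss is $L_K(Q)=\mathbb E_f\big(\mathbb E[f(x)(DQ-r)]\big)^2$. Our benchmark is
$$\omega_n=\sup\big\{\eta(q):\ \|q\|_{K_0}^2+nL_K(Q^\pi+q)\le1\big\}.$$
To interpret it, take the post-hoc upper bound of Feng et al. (2020) with the exact kernels, the population loss, threshold $1/n$, and a unit ball centered at $Q^\pi$. That bound exceeds $\eta^\pi$ by between $\omega_n$ and $\sqrt2\,\omega_n$.

We will repeatedly use the ridge identity
$$y^\top(MM^\top+I/n)^{-1}y=\min_\beta\ \|\beta\|^2+n\|y-M\beta\|^2. \tag{1}$$
It gives the dual form
$$\omega_n^2=\min_{w\in\mathcal H_K}\ \mathbb E_g\big(\eta(g)-\mathbb E[w(x)Dg]\big)^2+\frac{\|w\|_K^2}{n}. \tag{2}$$
For example, if $w=d^\pi/((1-\gamma)\mu)$ belongs to $\mathcal H_K$, then $\omega_n\le\|w\|_K/\sqrt n$.

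### 3.3 Counting Feature Evaluations

A method sees the data and may draw independent features of either kind. It learns about a feature only by evaluating it at points of its choice, possibly adaptively. It has *budget* $B$ if it makes at most $B$ evaluations. All other computation is free. It is *$(1-\delta)$-valid* if, on every instance, its interval contains $\eta^\pi$ with probability at least $1-\delta$.

Using few features is not enough to save evaluations.

**Proposition 3.1.** *If a $0.9$-valid method draws at most $m$ value features, then on some instance with $\omega_n=0$ its length is at least $(10m)^{-1/2}$ with probability at least $0.7$.*

*Proof.* Take two absorbing states. Start at one of them, $o$, and put all data on the other. In the first instance, all rewards and features vanish. In the second, $g=\mathbf 1_o$ with probability $1/(10m)$ and $g=0$ otherwise, and the reward at $o$ is $(1-\gamma)(10m)^{-1/2}$. Then $\|Q^\pi\|_{K_0}=1$ and $\eta^\pi=(10m)^{-1/2}$.

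The two laws of the observations are within $0.1$ in total variation. So on the first instance the interval contains both values with probability at least $0.7$. ∎

## 4 The Cost of Accountable Off-Policy Evaluation

### 4.1 A Lower Bound for All Methods

**Theorem 4.1.** *There are constants $c,C,n_0>0$, depending only on $\gamma$, with the following property. Let $B\ge n\ge n_0$. For every $0.9$-valid method with budget $B$, there is a finite-state instance with $d^\pi\le9\mu$ and $\omega_n\le C/\sqrt n$ on which*
$$\mathbb P\big(\text{length}\ge c\,(B\log B)^{-2/5}\big)\ge\tfrac12 .$$

In particular, achieving length $O(\omega_n+n^{-1/2})$ with probability $0.9$ requires $B=\Omega(n^{5/4}/\log n)$.

In the hard instance, each value feature has a small mean $\tau z$, up to a constant factor, on the states that the policy visits. Suppose $z$ is a linear function of the feature's values on $p=1/\tau$ other states. Then reweighting those states cancels this mean, and $\omega_n$ is small. If $z$ is instead independent of those values, the Q-function can hide a value of order $\tau$.

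Learning one $z$ costs $\tau^{-2}$ evaluations, and recognizing linearity takes about $\sqrt p$ values of $z$. The product is $\tau^{-5/2}$. The next lemma shows that adaptivity gains at most logarithms.

**Lemma 4.1.** *Let $\Gamma$ be a $B\times B$ correlation matrix with off-diagonal entries at most $\beta$ in absolute value. A procedure makes $B$ adaptive pulls, and pulling arm $j$ returns $\tau z_j$ plus fresh $\mathcal N(0,1)$ noise. Suppose $\beta B\tau^2\le1/2$, and set*
$$h=\beta B\tau^2\sqrt{2+2\log(2B)}.$$
*Then the laws of the transcript under $z\sim\mathcal N(0,I)$ and $z\sim\mathcal N(0,\Gamma)$ are within $h+h^2$ in total variation.*

Appendix A proves the lemma and the theorem.

### 4.2 A Matching Method

**Theorem 4.2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, and a method with budget $C_\delta n^{5/4}\log n$ with the following property. On every instance and for every $n\ge2$, with probability at least $1-\delta$, its interval contains $\eta^\pi$ and has length at most $C_\delta(\omega_n+n^{-1/2})$.*

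**Finite Models.** A *finite model* is a list of test features $f_j$ with weights $s'_j>0$, together with a list of value features $g_j$ with weights $s_j>0$. Its *size* is the length of the longer list, and its *mass* is $\max(\sum s'_j,\sum s_j)$. It defines the random vectors
$$k=\big(\sqrt{s'_j}\,f_j(x)\big)_j,\qquad \psi=\big(\sqrt{s_j}\,Dg_j\big)_j,\qquad \phi=\big(\sqrt{s_j}\,g_j(x_0)\big)_j.$$
With the features held fixed, put $A=\mathbb E[k\psi^\top]$, $b=\mathbb E[rk]$ and $c=\mathbb E\phi$. The model's *radius* $\omega$ and *defect* $\Delta$ are given by
$$\omega^2=\min_w\ \|c-A^\top w\|^2+\|w\|^2/n,$$
$$\Delta^2=\min_\theta\ \|\theta\|^2+n\|A\theta-b\|^2+n(c^\top\theta-\eta^\pi)^2 .$$
A bounded defect will make the interval valid, and a small radius will make it short.

**Lemma 4.2.** *Draw $n$ features of each kind and give them weights $1/n$. Then $\mathbb E\Delta^2\le6$ and $\mathbb E\omega^2\le5\omega_n^2$.*

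**Thinning.** Suppose the mass is at most $\Lambda$, where $\Lambda\ge1$, and let $R=2\sqrt\Lambda$. We associate a random pair $(u,v)$ with the list to be thinned.

- For the value list, $(u,v)$ is $\big((2k,0),\psi\big)$ or $\big((0,2),\phi\big)$ according to a fair coin. Then $M=\mathbb E[uv^\top]$ is $A$ with the row $c^\top$ appended.
- For the test list, $(u,v)=(\psi,k)$, so $M=A^\top$. In this case read $s'_j$ for $s_j$ below.

In both cases $\|u\|,\|v\|\le R$ and $|v_j|\le2\sqrt{s_j}$.

Given an integer $m$, let $\Pi$ be the orthogonal projection onto the span of $m$ fresh copies of $v$. For $t\le\lceil40\log n\rceil$, let $\widehat M_t$ be the average of $m$ further fresh copies of $uv^\top$. Define
$$R_j=R\big(2\sqrt{s_j}+R\|\Pi e_j\|\big),\qquad \ell_j=\|\Pi e_j\|^2+n\Big(\max_t\|\widehat M_t(I-\Pi)e_j\|+\frac{2R_j}{m}\Big)^2 .$$
Keep each feature $j$ independently with probability $p_j=\min(1,24\ell_j\log n)$, and divide its weight by $p_j$.

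**Lemma 4.3.** *Suppose the model has size at most $n$ and mass at most $\Lambda$. The thinned list has expected length $O_\Lambda((m+n/m)\log^2n)$, and its total weight is unchanged in expectation. The new radius $\omega'$ and defect $\Delta'$ satisfy the following.*

1. *If the value list is thinned, then $\mathbb E\omega'^2\le\omega^2$, and $\Delta'\le3\Delta$ with probability at least $1-3/n^2$.*
2. *If the test list is thinned, then $\mathbb E\Delta'^2\le\Delta^2$, and $\omega'\le3\omega$ with probability at least $1-3/n^2$.*

**A Sparse Recursion.** Now take a model of size at most $d$ whose mass and defect are at most $\Lambda$. Form $\tilde\psi$ from $\psi$ by keeping each coordinate $j$ independently with probability $q_j=\min(1,s_j\sqrt d)$ and dividing it by $q_j$. The other coordinates are set to zero and are never evaluated. Form $\tilde\phi$ and $\tilde k$ in the same way, with independent coins and with $s'_j$ for $\tilde k$.

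Set
$$N=\lfloor n/3\rfloor,\qquad \kappa=4\Lambda+4,\qquad \varepsilon=\delta/25000,\qquad \alpha=\kappa^{-1}\sqrt{\varepsilon/(6N)}.$$
Start from $z_0=(w_0,h_0)=0$. For $t=1,\dots,N$, use a fresh transition and a fresh initial pair to compute $z_t=(w_t,h_t)$ by
$$\begin{aligned}
w_t&=(1-2/N)\,w_{t-1}+\alpha\,(\tilde\psi_t^\top h_{t-1})\,\tilde k_t,\\
h_t&=(1-2/N)\,h_{t-1}-\alpha\,(\tilde k_t^\top w_{t-1})\,\tilde\psi_t+\tilde\phi_t/N .
\end{aligned} \tag{3}$$
Let $z'_N$ be the last iterate of a second, independent run. Define
$$\hat\eta=\alpha\sum_{t=1}^N r_t\,\tilde k_t^\top w_{t-1},\qquad \hat\rho^2=8\max(z_N^\top z'_N,0)+\frac{2\kappa}{\varepsilon N}.$$

**Lemma 4.4.** *Let $N\ge4$. The two runs make at most $8\Lambda N\sqrt d$ evaluations in expectation. With probability at least $1-\delta/2$, the interval $\hat\eta\pm36\Lambda\hat\rho/\sqrt\delta$ contains $\eta^\pi$ and has length $O_{\Lambda,\delta}(\omega+n^{-1/2})$.*

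Appendix B proves Lemmas 4.2–4.4.

> **Algorithm 1: Confidence Bounds From Sparse Feature Evaluations**
>
> 1. Draw $n$ test features and $n$ value features, with weights $1/n$.
> 2. For $m=\lceil n^{1/6}\rceil,\lceil n^{1/3}\rceil,\lceil n^{1/2}\rceil$, thin the value list and then the test list.
> 3. Run (3) twice and output the interval of Lemma 4.4.

*Proof of Theorem 4.2.* Since $|\eta^\pi|\le1$, the interval $[-1,1]$ handles all $n$ below a constant depending on $\delta$. For larger $n$, Step 2 uses $O(\sqrt n\log n)\le n/3$ transitions, so every step can use fresh data.

Apply Lemma 4.2, and then apply Lemma 4.3 six times. At each stage use Markov's inequality for the quantities that are bounded in expectation, and enlarge $\Lambda$ by a factor depending only on $\delta$. The number of stages is fixed. Hence, with probability at least $1-\delta/4$:

- the mass and defect stay below a known constant $\Lambda(\delta)$;
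- the final radius is $O_\delta(\omega_n)$;
- the sizes after the three rounds are $O_\delta(n^{5/6}\log^2n)$, $O_\delta(n^{2/3}\log^2n)$ and $d=O_\delta(n^{1/2}\log^2n)$.

A round evaluates all current features at $O(m\log n)$ points. So on this event Step 2 costs $O_\delta(n^{7/6}\log^3n)$, and Step 3 has expected cost $O_\delta(n^{5/4}\log n)$.

Stop and output $[-1,1]$ if the budget would be exceeded. For large enough $C_\delta$, Markov's inequality shows that this adds failure probability at most $\delta/4$. Lemma 4.4 accounts for the remaining $\delta/2$. ∎

### 4.3 Post-hoc Diagnosis Is Cheaper

Let $\widehat Q$ be a given function with $|\widehat Q|\le1$, and let $\epsilon\le1/2$. Levin's bucketing argument (see Goldreich, 2017) distinguishes $L_K(\widehat Q)=0$ from $L_K(\widehat Q)\ge\epsilon^2$, with probability $0.9$, using $O(\epsilon^{-2}\log^3(1/\epsilon))$ evaluations.

To see this, put $e(f)=\mathbb E[f(x)(D\widehat Q-r)]$. Let $t$ range over the numbers $2^j\epsilon/2\le3$ with $j\ge0$. Then
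$$L_K(\widehat Q)\le\epsilon^2/4+\sum_t4t^2\,\mathbb P(|e(f)|\ge t).$$
In the second case, some $t$ therefore has $\mathbb P(|e(f)|\ge t)=\Omega\big(\epsilon^2/(t^2\log(1/\epsilon))\big)$.

For each $t$, draw $O(t^2\epsilon^{-2}\log(1/\epsilon))$ features. Estimate each $e(f)$ to within $t/3$ from $O(t^{-2}\log(1/\epsilon))$ transitions, and reject if some estimate exceeds $t/2$ in absolute value. Hoeffding's inequality and a union bound give the claim.

## 5 Conclusion

With bounded black-box features and i.i.d. transitions, the worst-case cost of matching the kernel Bellman bound lies between $n^{5/4}/\log n$ and $n^{5/4}\log n$ evaluations, up to constants. Our constants are large, and we have not tested the method empirically.

Two questions remain open. The first is whether the upper bound extends to dependent data. The second is whether fewer evaluations suffice if the interval has to be short only when the true density ratio has small norm in $\mathcal H_K$. In our hard instance that ratio is bounded but lies outside $\mathcal H_K$.

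## Appendix A: Proof of the Lower Bound

### A.1 Proof of Lemma 4.1

Work under $z\sim\mathcal N(0,I)$, and put $V=B\tau^2$. Let $m_j$ be the number of pulls of arm $j$ so far, and let $S_j$ be the sum of their outcomes. The posterior of $z_j$ has mean $X_j$ and variance $1-\nu_j$, where
$$X_j=\frac{\tau S_j}{1+m_j\tau^2},\qquad \nu_j=\frac{m_j\tau^2}{1+m_j\tau^2},\qquad \sum_j\nu_j\le V .$$
A pull of arm $j$ changes only $X_j$. Given the past, the change is a centered Gaussian whose variance is the increase in $\nu_j$, which is at most $\tau^2$. Hence
$$Y_j=\sum_{i\ne j}\Gamma_{ij}X_i\qquad\text{and}\qquad Z=\sum_jX_jY_j$$
are martingales.

Let $Y_*$ be the maximum of $|Y_j|$ over all arms and times. The exponential maximal inequality gives $\mathbb P(Y_*>s)\le2B\exp(-s^2/(2\beta^2V))$. Integrating,
$$V\,\mathbb EY_*^2\le2\beta^2V^2(1+\log 2B)=h^2 .$$
A pull of arm $j$ changes $Z$ by $2Y_j$ times the change in $X_j$. So at the end $\mathbb EZ^2\le4V\,\mathbb EY_*^2\le4h^2$.

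Let $\mathcal L$ be the likelihood ratio of the transcript under $\Gamma$ against $I$. The selection rule cancels from this ratio, so $\mathcal L$ has the same formula as for a fixed design with the realized counts.

In a fixed design, the sufficient statistics $y_j=X_j/\sqrt{\nu_j}$ of the pulled arms are $\mathcal N(0,I)$ under $I$ and $\mathcal N(0,I+E)$ under $\Gamma$. Here $E_{ij}=\sqrt{\nu_i\nu_j}\,\Gamma_{ij}$ for $i\ne j$, and $E_{jj}=0$. Thus
$$2\log\mathcal L=-\log\det(I+E)+y^\top\big(I-(I+E)^{-1}\big)y .$$
We have $\|E\|\le\|E\|_F\le\beta V\le1/2$, so $I-(I+E)^{-1}\succeq E-2E^2$. Also $\log\det(I+E)\le\operatorname{tr}E=0$. Therefore
$$2\log\mathcal L\ge Z-2\sum_j\nu_jY_j^2\ge Z-2VY_*^2 .$$
The total variation distance is $\mathbb E(1-\mathcal L)_+\le\mathbb E(-\log\mathcal L)_+\le h+h^2$. ∎

### A.2 Proof of Theorem 4.1

**The instances.** Let $p=\lceil10(B\log B)^{2/5}\rceil$ and $\tau=1/p$. There is one action. The states are the initial state $o$, the states $1,\dots,p$, and a large finite set $U$.

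Draw independent uniform signs $(\sigma_y)_{y\in U}$, and let $U_+=\{y:\sigma_y=1\}$. From $o$ the chain moves to a uniform element of $U_+$. All other states are absorbing. The distribution $\mu$ gives mass $1/3$ to each of $\{o\}$, $\{1,\dots,p\}$ and $U$, uniformly within each set. Rewards are zero outside $U$ and are $\pm1$ on $U$.

We let $|U|\to\infty$ with $n$ and $B$ fixed, and ignore events of vanishing probability. In particular $|U_+|\ge\max(n,|U|/3)$, which gives $d^\pi\le9\mu$.

A test feature consists of independent uniform signs on $\{o,1,\dots,p\}$ and vanishes on $U$. A value feature has independent uniform signs $g(o)$ and $a=(g(1),\dots,g(p))$. On $U$ it equals
$$g(y)=\operatorname{sign}(\xi_y+\tau\sigma_yz),$$
where the $\xi_y$ are independent standard Gaussians. Put
$$\vartheta=\frac{\tau}{\sqrt{2\pi(1+\tau^2)}}.$$
We use three random families of instances.

| Family | The variable $z$ of a value feature | Mean reward at $y\in U$ |
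|---|---|---|
| 0 | $a^\top u$, with $u\sim\mathcal N(0,I_p/p)$ drawn once per instance | $0$ |
| 1 | an independent $\mathcal N(0,1)$ | $0$ |
| 2 | an independent $\mathcal N(0,1)$ | $(1-\gamma)\vartheta\sigma_y$ |

**Realizability.** In families 0 and 1, $Q^\pi=0$. In family 2, $Q^\pi(y)=\vartheta\sigma_y$ on $U$, $Q^\pi(o)=\gamma\vartheta$, and $Q^\pi$ vanishes elsewhere. There $\mathbb E[zg(y)]=2\vartheta\sigma_y$, so
$$Q^\pi=\mathbb E\big[(z/2+\gamma\vartheta g(o))\,g\big].$$
Hence $\|Q^\pi\|_{K_0}^2\le1/4+\vartheta^2\le1$, and $\eta^\pi=\gamma\vartheta$.

**The radius in family 0.** In (2), take $w(o)=3$, $w(l)=3\gamma\sqrt{2/\pi}\,u_l/(1-\gamma)$ for $l\le p$, and $w=0$ on $U$. If $\bar g$ is the average of $g$ over $U_+$, then
$$\eta(g)-\mathbb E[w(x)Dg]=\gamma\big(\bar g-\sqrt{2/\pi}\,\tau z\big).$$
Given $a$, the variable $\bar g$ has variance at most $1/|U_+|\le1/n$ and mean $2\Phi(\tau z)-1$, where $\Phi$ is the normal distribution function. This mean is within $|\tau z|^3$ of $\sqrt{2/\pi}\,\tau z$. Since $\mathbb Ez^6\le15\|u\|^6$,
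$$\omega_n^2\le\frac1n+15\tau^6\|u\|^6+\frac{9+6\|u\|^2/(1-\gamma)^2}{n}.$$
Also $\tau^6\le1/B\le1/n$. So $\omega_n\le C/\sqrt n$ whenever $\|u\|\le2$, an event whose probability tends to one as $B\to\infty$.

It remains to compare what the method observes in the three families. We may assume that it uses only the first $B$ value features and never repeats an evaluation. We strengthen it by revealing all test features, all $g_j(o)$ and all $a_j$. We also answer an evaluation of $g_j$ at $y\in U$ with the real number $\xi_{jy}+\tau\sigma_yz_j$.

**Families 0 and 1.** For this comparison, reveal $\sigma$ as well. The data and the revealed variables have the same law in both families. After multiplication by $\sigma_y$, an evaluation of $g_j$ on $U$ is a pull of arm $j$ in Lemma 4.1, with $\Gamma_{ij}=a_i^\top a_j/p$.

By Hoeffding's inequality we can take $\beta^2=6\log B/p$, except with probability $1/B$. For large $B$ we then have $\beta B\tau^2\le1/2$ and
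$$h^2\le24B^2\log^2B/p^5\le24\cdot10^{-5}.$$
The total variation distance is therefore at most $0.02+1/B$.

**Families 1 and 2.** For this comparison, keep $\sigma$ hidden and reveal all $z_j$. Except with probability $o(1)$ as $B\to\infty$, every shift satisfies $|\tau z_j|\le3\tau\sqrt{\log B}\le1$.

As $|U|\to\infty$, the joint law of $\sigma$ and the sampled states comes arbitrarily close in total variation to the following one. No state of $U$ occurs in two transitions, $\sigma_y=1$ at the observed successors of $o$, and all other signs are independent and uniform. Indeed, on distinct states the ratio of the two laws is, up to a factor $1+o(1)$, a power of $|U|/(2|U_+|)$ with exponent at most $n$. This ratio tends to one in probability.

Under that law, the observed rewards on $U$ are independent uniform signs in both families. Given the data, the unknown signs $\sigma_y$ are independent. Their means are $0$ in family 1, and some $t_y$ with $|t_y|\le\vartheta$ in family 2.

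After any history of evaluations, the two posterior means of $\sigma_y$ are $\tanh H$ and $\tanh(H+\operatorname{artanh}t_y)$, for the same number $H$. They differ by at most $2\vartheta$. With shift $s=\tau z_j$ and posterior mean $m$, the next answer has density
$$\varphi(t)\,e^{-s^2/2}\,(\cosh st+m\sinh st),$$
where $\varphi$ is the standard normal density. We have $\cosh st+m\sinh st\ge e^{-|st|}$ and $|\sinh st|\le|st|e^{|st|}$. So the $\chi^2$ divergence between the two densities is at most
$$4\vartheta^2s^2\int t^2e^{3|t|}\varphi(t)\,dt=O(\tau^4\log B).$$
Evaluations at observed successors of $o$ have the same law in both families. By the chain rule, the Kullback–Leibler divergence between the transcripts is $O(B\tau^4\log B)=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$ too.

**Conclusion.** For large $n_0$ and $|U|$, families 0 and 2 are within $0.05$ in total variation. Under family 0, the interval therefore contains $\gamma\vartheta$ with probability at least $0.85$, and it contains $0$ with probability at least $0.9$.

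So with probability at least $0.7$ it contains both values, while the instance satisfies $d^\pi\le9\mu$ and $\omega_n\le C/\sqrt n$. By averaging, on some fixed instance with these two properties the length is at least $\gamma\vartheta$ with probability at least $1/2$. Finally, $\gamma\vartheta\ge c(B\log B)^{-2/5}$. ∎

## Appendix B: Proofs for the Matching Method

### B.1 Proof of Lemma 4.2

Write $Q^\pi=\mathbb E[\alpha(g)g]$ with $\mathbb E\alpha^2\le1$. Take $\theta_j=\alpha(g_j)/\sqrt n$, so that $\mathbb E\|\theta\|^2\le1$. This vector represents $Q'=\frac1n\sum_j\alpha(g_j)g_j$, an average of i.i.d. functions with mean $Q^\pi$.

Averaging $\|A\theta-b\|^2$ over the test features gives $L_K(Q')$. Since $L_K(Q^\pi)=0$ and $|Dg|\le2$, a variance computation gives $\mathbb EL_K(Q')\le4/n$. Similarly $\mathbb E(\eta(Q')-\eta^\pi)^2\le1/n$. Thus $\mathbb E\Delta^2\le1+4+1$.

For the radius, let $w=\mathbb E[\beta(f)f]$ attain the minimum in (2), with $\mathbb E\beta^2=\|w\|_K^2$. Use the coefficients $\beta(f_j)/\sqrt n$. The penalty has mean $\|w\|_K^2/n$. The mean of the first term exceeds its value in (2) by a variance of at most $4\|w\|_K^2/n$. The total is at most $5\omega_n^2$. ∎

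### B.2 Proof of Lemma 4.3

We use two published inequalities.

- **Feige (2006, Theorem 1).** If $Y_i$ are independent and nonnegative with $\mathbb EY_i\le1$, then $\mathbb P(\sum Y_i<\sum\mathbb EY_i+1)\ge1/13$.
- **Matrix Chernoff (Tropp, 2012, Theorem 1.1).** If $X_i$ are independent $d\times d$ matrices with $0\preceq X_i\preceq LI$ and $\sum\mathbb EX_i=I$, then $\mathbb P(\lambda_{\min}(\sum X_i)\le1/2)\le d\,e^{-1/(8L)}$.

**The list is short.** Let $\widehat M_0$ be the average of $uv^\top$ over the $m$ copies that define $\Pi$. Then $\widehat M_0(I-\Pi)=0$, so
$$\mathbb E\|M(I-\Pi)\|_F^2\le\mathbb E\|M-\widehat M_0\|_F^2\le R^4/m .$$
It follows that $\mathbb E\|\widehat M_t(I-\Pi)\|_F^2\le2R^4/m$ for each $t\ge1$. Also $\sum_j\|\Pi e_j\|^2\le m$, and hence $\sum_jR_j^2\le4R^4m$.

Bounding the maximum of squares over $t$ by their sum gives
$$\mathbb E\sum_j\ell_j=O_\Lambda\big(m+(n/m)\log n\big).$$
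This proves the bound on the length. Each new weight is an unbiased estimate of the old one, which proves the claim about total weight.

**The scores dominate the leverages.** Condition on $\Pi$ and fix $j$. Let $\bar u$ be a unit vector in the direction of $M(I-\Pi)e_j$. The variable
$$X=(\bar u^\top u)\,\big(v^\top(I-\Pi)e_j\big)$$
has mean $\|M(I-\Pi)e_j\|$ and satisfies $|X|\le R_j$. Apply Feige's inequality to the $m$ copies of $(R_j-X)/(2R_j)$ in batch $t$. With probability at least $1/13$,
$$\|\widehat M_t(I-\Pi)e_j\|+2R_j/m\ge\|M(I-\Pi)e_j\| .$$
All batches fail with probability at most $(12/13)^{40\log n}\le n^{-3}$.

Let $G=MM^\top+I/n$. Apply (1) with $y=Me_j$ and $\beta=\Pi e_j$, and take a union bound. Except with probability $n^{-2}$,
$$\|G^{-1/2}Me_j\|^2\le\|\Pi e_j\|^2+n\|M(I-\Pi)e_j\|^2\le\ell_j\qquad\text{for all }j .$$

**Sampling.** The new matrix $M'$ has columns $Me_j/\sqrt{p_j}$ for the kept indices $j$. So $G^{-1/2}(M'M'^\top+I/n)G^{-1/2}$ is a sum of independent positive semidefinite matrices, and it has mean $I$.

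The terms with $p_j<1$ have norm at most $1/(24\log n)$. The other terms are deterministic and can be split into pieces of that norm. The dimension is at most $n+1$. The matrix Chernoff bound therefore gives $M'M'^\top+I/n\succeq G/2$, with total failure probability at most $3/n^2$.

On this event, (1) shows that for every $\beta$ there is a $\beta'$ with
$$\|\beta'\|^2+n\|M'\beta'-M\beta\|^2\le2\beta^\top M^\top G^{-1}M\beta\le2\|\beta\|^2 .$$
For the value list, apply this to the minimizer in the definition of $\Delta$. The triangle inequality gives $\Delta'\le(1+\sqrt2)\Delta$. For the test list, apply it to the minimizer in the definition of $\omega$, which gives $\omega'\le(1+\sqrt2)\omega$.

Finally, for fixed $w$ the objective defining $\omega^2$ is affine in the value weights. For fixed $\theta$ the objective defining $\Delta^2$ is affine in the test weights. Keeping the old minimizer and using unbiasedness proves the two bounds in expectation. ∎

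### B.3 Proof of Lemma 4.4

For each list, $\sum_jq_j\le\Lambda\sqrt d$. A coordinate of $\psi$ takes two evaluations, and a coordinate of $k$ or $\phi$ takes one. This gives the stated cost.

Let $\xi$ be any of $k,\psi,\phi$. Given the transition and the initial pair, $\tilde\xi$ has mean $\xi$ and second moment
$$\xi\xi^\top+\operatorname{diag}\big(\xi_j^2(1/q_j-1)\big).$$
Here $\|\xi\|^2\le4\Lambda$, and each of the at most $d$ entries of the diagonal term is at most $4/\sqrt d$. So
$$\big\|\mathbb E[\tilde\xi\tilde\xi^\top\mid x,r,x',x_0]\big\|_F\le\kappa. \tag{4}$$

**The mean.** Define the skew-symmetric map $S(w,h)=(Ah,-A^\top w)$, and let $L=(1-2/N)I+\alpha S$. Recursion (3) reads
$$z_t=Lz_{t-1}+(0,c)/N+\zeta_t,$$
where the $\zeta_t$ are martingale differences. Since $\|S\|\le2\Lambda\le\kappa$,
$$\|L\|^2\le(1-2/N)^2+1/N\le1-2/N .$$
In particular $\|L^N\|\le1/e$.

We have $\mathbb Ez_t=(I-L^t)z_*$, where $z_*=(2I-N\alpha S)^{-1}(0,c)$. Consequently
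$$\|\mathbb Ez_t\|\le2\|z_*\|,\qquad\|\mathbb Ez_N\|\ge\|z_*\|/2 .$$
By (1), $\omega^2=c^\top(I+nA^\top A)^{-1}c$. Since $N^2\alpha^2=\varepsilon N/(6\kappa^2)$,
$$\|z_*\|^2=c^\top(4I+N^2\alpha^2A^\top A)^{-1}c=O_{\Lambda,\delta}(\omega^2).$$
Put $\rho^2=\|z_*\|^2+\kappa/(\varepsilon N)$, so that $\rho=O_{\Lambda,\delta}(\omega+n^{-1/2})$.

**The covariance.** Let $P=\max_{t\le N}\|\mathbb Ez_tz_t^\top\|_F$, which is finite. Take $X\succeq0$ with $\|X\|_F\le1$, and let $X_1,X_2$ be its diagonal blocks. Centering does not increase a second moment, so
$$\mathbb E\,\zeta_t^\top X\zeta_t\le3\,\mathbb E\Big[\alpha^2(\tilde\psi_t^\top h_{t-1})^2\,\tilde k_t^\top X_1\tilde k_t+\alpha^2(\tilde k_t^\top w_{t-1})^2\,\tilde\psi_t^\top X_2\tilde\psi_t+N^{-2}\tilde\phi_t^\top X_2\tilde\phi_t\Big].$$
First average over $z_{t-1}$, which is independent of step $t$. Then condition on the transition, given which $\tilde k_t$ and $\tilde\psi_t$ are independent, and apply (4) to each factor. The right side is at most $6\alpha^2\kappa^2P+3\kappa/N^2$. Maximizing over $X$,
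$$\|\mathbb E\zeta_t\zeta_t^\top\|_F\le V/N,\qquad V:=\varepsilon P+3\kappa/N .$$
Since $\|L\|\le1$, we get $\|\operatorname{Cov}z_t\|_F\le V$ for all $t\le N$, and hence $P\le4\|z_*\|^2+V$. As $\varepsilon\le1/2$, this yields
$$P\le8\|z_*\|^2+6\kappa/N\le8\rho^2,\qquad V\le8\varepsilon\rho^2. \tag{5}$$

**The estimation error.** Let $\theta$ attain the defect. Then $\|\theta\|\le\Lambda$, and both $\|A\theta-b\|$ and $|c^\top\theta-\eta^\pi|$ are at most $\Lambda/\sqrt n$. With $\bar w=\alpha\sum_tw_{t-1}$, write
$$\hat\eta-\eta^\pi=(\hat\eta-b^\top\bar w)+(b-A\theta)^\top\bar w+\theta^\top(A^\top\bar w-c)+(c^\top\theta-\eta^\pi).$$
We bound the four terms in $L^2$, using $\mathbb E(y^\top z_t)^2\le P\|y\|^2$ for fixed $y$.

1. The first term is a sum of martingale differences, with total variance at most $\alpha^2N\kappa P\le P$.
2. The second has norm at most $\alpha N(\Lambda/\sqrt n)\sqrt P\le\Lambda\sqrt P$.
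3. For the third, let $\zeta_t^h$ be the second block of $\zeta_t$. Summing the recursion for $h_t$ gives
$$A^\top\bar w-c=-h_N-\frac2N\sum_th_{t-1}+\sum_t\zeta^h_t .$$
So this term has norm at most $\Lambda(3\sqrt P+\sqrt V)$.
4. The fourth is at most $\Lambda/\sqrt n\le\Lambda\rho$.

By (5), the sum is at most $18\Lambda\rho$. Hence $|\hat\eta-\eta^\pi|\le36\Lambda\rho/\sqrt\delta$, except with probability $\delta/4$.

**The estimated radius.** The variable $z_N^\top z'_N$ has mean $\|\mathbb Ez_N\|^2$, which lies in $[\|z_*\|^2/4,\ 4\|z_*\|^2]$. With $\Sigma=\operatorname{Cov}z_N$, its variance is
$$2(\mathbb Ez_N)^\top\Sigma\,(\mathbb Ez_N)+\|\Sigma\|_F^2\le8\rho^2V+V^2\le96\varepsilon\rho^4 .$$
By Chebyshev's inequality it is within $\rho^2/8$ of its mean, except with probability $6144\varepsilon\le\delta/4$. On that event $\rho^2\le\hat\rho^2\le33\rho^2$. Together with the bound on the estimation error, this proves both the coverage and the length claims. ∎
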